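\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\begin{document}

\title{Estimation from Dependent Data via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression with binary labels that form a single sample from an Ising model, possibly at low temperature. Dagan, Daskalakis, Dikkala, Goel and Kandiros bounded the error of the maximum pseudo-likelihood estimator in this model by the metric entropy of the regression class, and gave an accompanying lower bound. We give a short, self-contained proof of their theorem. The upper bound comes from one exponential moment inequality for the pseudo-likelihood ratio, which we prove by applying a one-spin integration by parts formula to three vector fields. The argument needs no reduction to high temperature and no concentration theorem. We also obtain the lower bound with an absolute constant, and without assuming that the class is closed under negation.
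\end{abstract}

\section{Introduction}

In logistic regression and its nonlinear relatives, one observes pairs $(x_i,y_i)_{i=1}^n$ in which, given the features, the labels $y_i\in\{\pm1\}$ are independent with means $\tanh f_\theta(x_i)$. Independence is lost when the observations sit on a network and neighbors influence one another. Dagan, Daskalakis, Dikkala, Goel and Kandiros~\cite{source} treat such data through the Ising model
\begin{equation}\label{eq:model}
\Pr_{\theta,\beta}[y\mid x_1,\dots,x_n]\;\propto\;\exp\Big(\frac{\beta}{2}\,y^\top Ay+\sum_{i=1}^n y_if_\theta(x_i)\Big).
\end{equation}
Here $A$ is a known interaction matrix. The inverse temperature $\beta$ and the function $f_\theta$, from a class $\cF=\{f_\theta:\theta\in\Theta\}$, must be estimated from \emph{one} draw of $y$.

Their main theorem gives estimation rates for every bounded class $\cF$ and every bounded range of $\beta$. This includes low temperatures, where even linear functions of $y$ may fail to concentrate. Their proof handles this difficulty with three tools. It passes to $O(\log n)$ conditional models at high temperature~\cite{DDDK}. In those models it applies second-order concentration inequalities~\cite{AKPS,DDDK}, separately to the first and second derivatives of the pseudo-likelihood. It then uses a concentration theorem for exchangeable pairs~\cite{Cha05} to make the resulting rate deterministic. We show that a single elementary computation can replace all three.

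\subsection{Overview of Results}

\begin{assumptions}[and notation]\label{assump}
The matrix $A$ is symmetric, has zero diagonal, and satisfies $\|A\|_\infty:=\max_i\sum_j|A_{ij}|=1$; in particular $n\ge2$. The features $X=(x_1,\dots,x_n)$ are fixed, and $|f_\theta(x_i)|\le M$ for all $i$ and $\theta$. The labels follow~\eqref{eq:model} with parameters $(\theta^*,\beta^*)\in\Theta\times[-B,B]$, and $(\hat\theta,\hat\beta)$ is the Maximum Pseudo-Likelihood Estimator (MPLE) of Section~\ref{sec:alg}. The symbol $\lesssim$ hides a factor $e^{O(1+M+B)}$. The two estimation errors are
\[
\Err_1(\theta,\beta)=\frac1n\sum_{i=1}^n\big(f_\theta(x_i)-f_{\theta^*}(x_i)\big)^2,\qquad \Err_2(\theta,\beta)=(\beta-\beta^*)^2 .
\]
\end{assumptions}

The covering number $N(\cF,X,\epsilon)$ and the quantities $\cC_1,\cC_2$ below are those of~\cite{source}. We recall them in Section~\ref{sec:defs}.

\begin{theorem}[{General estimation result, cf.~\cite[Theorem~6]{source}}]\label{thm:main}
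Under Assumptions~\ref{assump}, the following hold.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, with probability at least $1-\delta$, for both $k=1$ and $k=2$,
\[
\Err_k(\hat\theta,\hat\beta)\lesssim \cC_k(\theta^*,\beta^*)\,\inf_{\epsilon\ge0}\Big(\log\frac n\delta+\epsilon n+\log N(\cF,X,\epsilon)\Big).
\]
\item[(b)] At all parameter values, $\cC_1\le 2/\|A\|_F^2$ and $\cC_2\le 1/\|A\|_F^2$.
\item[(c)] Suppose $\cF$ is convex. Fix $k\in\{1,2\}$, $\theta_0\in\Theta$ and $|\beta_0|\le\min(B,1/2)$. For every estimator $(\theta',\beta')$ there is $(\theta^*,\beta^*)\in\Theta\times[-B,B]$ under which, with probability at least $0.49$,
\[
\Err_k(\theta',\beta')\ge c\,\max\big\{\cC_k(\theta^*,\beta^*),\,\cC_k(\theta_0,\beta_0)\big\},
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Section~\ref{sec:upper}, and part (c) in Section~\ref{sec:lower}. The lower bound stated in~\cite{source} follows from (c) by taking $\beta_0=0$ and keeping the first term of the maximum. That statement also assumes that $\cF$ is closed under negation, and allows $c$ to depend on $M$ and $B$.

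Two constants differ from the printed version of~\cite{source}. First, the density is written there without the factor $1/2$ in~\eqref{eq:model}. The formulas given there for the conditional probabilities, the MPLE and $\cC_k$ correspond to~\eqref{eq:model}, so we use this normalization. Second, the bound on $\cC_1$ is stated there with $1$ in place of $2$. Remark~\ref{rem:two} shows that $2$ is the best possible constant. Neither point affects any rate.

\subsection{Related Work}

Pseudo-likelihood estimation is due to Besag~\cite{Besag}. Chatterjee~\cite{Cha07} analyzed it for one sample from a general Ising model, and this was extended in~\cite{BM,GM,DDP}. The conditioning method, and rates in terms of metric entropy, come from Dagan, Daskalakis, Dikkala and Kandiros~\cite{DDDK}, on which~\cite{source} builds. Among later works, \cite{MNHBM} applies the conditioning method to sparse logistic regression, \cite{DKY} sharpens the two derivative bounds in order to learn from many samples, and \cite{PDS} treats a sequential model at high temperature. Limit theorems for conditionally centered sums, such as the pseudo-likelihood score, appear in~\cite{Deb}. We know of no earlier proof of Theorem~\ref{thm:main}(a) that avoids the reduction to high temperature.

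Several ingredients of our proof are borrowed, although we prove each one below. From~\cite{source} we keep the deterministic mean-field comparison (Lemma~\ref{lem:mf}), the covering argument, and the use of Le Cam's two-point method along a segment. Integration by parts in one spin is the identity behind Chatterjee's treatment of conditionally centered sums~\cite{Cha05,Cha07}. Bounding the derivative of a log-Laplace transform is also part of his method, and of Herbst's argument. One of our three vector fields imitates the proof of the Cram\'er--Rao inequality. Analyzing an estimator through fractional moments of a likelihood ratio is classical for independent data; see~\cite{WS}. Lemma~\ref{lem:poincare} is the known Poincar\'e inequality under Dobrushin's condition~\cite{Wu} (see also~\cite{Hayes}), with a standard eigenfunction proof as in~\cite[Chapter~13]{LP}. Our main contribution is Theorem~\ref{thm:exp} and its proof, in which the three integrations by parts control each other's error terms.

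\medskip\noindent\textbf{Roadmap.} Section~\ref{sec:alg} recalls the estimator. Section~\ref{sec:overview} gives the remaining definitions, states the exponential inequality and explains the idea behind it. Sections~\ref{sec:prelim}--\ref{sec:lower} contain the complete proofs.

\section{The Estimation Algorithm}\label{sec:alg}

The model depends on $\theta$ only through the vector $h=(f_\theta(x_1),\dots,f_\theta(x_n))$. Let $\cH\subseteq[-M,M]^n$ be the set of these vectors, and let $\cP=\cH\times[-B,B]$. From now on a parameter is a point $p=(h,\beta)\in\cP$, the label vector is called $\sigma$, and its law is $\Pr_p$. Define the \emph{local fields} and the \emph{residuals} by
\[
m_p(\sigma)=h+\beta A\sigma,\qquad \xi_p(\sigma)=\sigma-\tanh m_p(\sigma),
\]
where $\tanh$ acts coordinatewise. All local fields lie in $[-M-B,M+B]$. Given the other spins $\sigma_{-i}$, the spin $\sigma_i$ has law $e^{\sigma_im_{p,i}}/(2\cosh m_{p,i})$, whose mean is $\tanh m_{p,i}$. The MPLE $\hat p$ minimizes over $\cP$ the function
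\begin{equation}\label{eq:phi}
\varphi(p)=-\sum_{i=1}^n\log\Pr_p[\sigma_i\mid\sigma_{-i}]=\sum_{i=1}^n\big(\log(2\cosh m_{p,i})-\sigma_im_{p,i}\big).
\end{equation}
We will use only that $\hat p\in\cP$ and $\varphi(\hat p)\le\varphi(p^*)$, where $p^*$ is the true parameter.

\section{Proof overview}\label{sec:overview}

\textbf{Notation: norms.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_i$ for the coordinate vectors. Let $|A|$ be the matrix with entries $|A_{ij}|$, and let $\rho$ be its spectral norm. Then
\[
\|A\|_2\le\rho\le\min(1,\|A\|_F),\qquad \|A\|_F^2\le n .
\]

\subsection{Definitions of the terms in Theorem~\ref{thm:main}}\label{sec:defs}

For an increment $q=(u,b)\in\R^n\times\R$, put $d_1(q)=\|u\|/\sqrt n$ and $d_2(q)=|b|$. These are seminorms, and $\Err_k=d_k(p-p^*)^2$. The covering number $N(\cF,X,\epsilon)$ is the least number of closed balls of radius $\epsilon$, centered in $\cH$, that cover $\cH$ in the distance $\|h-h'\|/\sqrt n$.

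\begin{definition}\label{def:psi}
For $p=(h,\beta)\in\cP$ and $q=(u,b)$, let
\[
v_p(q)=u+bA\tanh\Big(h-\frac{\beta u}{b}\Big),\qquad \psi_p(q)=b^2\|A\|_F^2+\|v_p(q)\|^2,
\]
with the limiting value $v_p(q)=u$ when $b=0$. For $k=1,2$, let
\[
\cC_k(p)=\sup_{\tilde p\in\cP}\frac{d_k(\tilde p-p)^2}{\max\{1,\psi_p(\tilde p-p)\}} .
\]
\end{definition}

In the notation of~\cite{source}, $\psi_{p^*}(p-p^*)$ is $\psi(h,\beta;h^*,\beta^*)$. Note that $\psi_p(tq)=t^2\psi_p(q)$ for real $t$.

\subsection{Sketch of the upper bound in Theorem~\ref{thm:main}}

Throughout, we fix
\[
K=1+2B,\qquad \gamma=\cosh^{-2}(M+B),\qquad \lambda=\frac{\gamma^3}{192K^4},
\]
so that $1/\lambda\lesssim1$. The upper bound follows from the next inequality by Markov's inequality and a union bound.

\begin{theorem}[Exponential inequality]\label{thm:exp}
For all $p,p^*\in\cP$,
\[
\E_{p^*}\exp\big(-\lambda\,(\varphi(p)-\varphi(p^*))\big)\le\exp\big(-\lambda^2\,\psi_{p^*}(p-p^*)\big).
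\]
\end{theorem}

Theorem~\ref{thm:exp} is proved in Section~\ref{sec:exp}. To see the idea, write $p-p^*=(u,b)$, $D=bA$ and $\xi=\xi_{p^*}$, and let $g=u+D\sigma$ be the change in the local fields. By convexity, $\varphi(p)-\varphi(p^*)$ is at least $W=\frac\gamma2\|g\|^2-\ip{\xi}{g}$. Integrating $\xi$ by parts against $g$, $D^2\xi$ and $Dg$ under $\Pr_{p^*}$ gives, in turn,
\[
\E\ip{\xi}{g}=0,\qquad \E\|D\xi\|^2\le K\|D\|_F^2,\qquad \gamma\|D\|_F^2\le\E\ip{D\xi}{g}.
\]
The last two relations show that $\E\|g\|^2$ is comparable to the mean of $\Gamma=\|g\|^2+\|D\xi\|^2+\|D\|_F^2$. By the first, so is $\E W$. Moreover $\psi\lesssim\Gamma$ at every configuration.

To pass from the mean to an exponential moment, we repeat the computation after tilting the measure by $e^{-sW}$. The squared gradient of $W$ is $\lesssim\Gamma$, so each relation acquires an error $\lesssim s\,\E\Gamma$. For small $s$ these errors are absorbed. Thus $\psi\lesssim\E W$ under every small tilt, and integrating over $s$ gives the theorem.

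\appendix

\section{Preliminary: two facts about the residuals}\label{sec:prelim}

In this section $p=(h,\beta)$ is fixed, and we write $m=m_p$ and $\xi=\xi_p$. For a scalar or vector function $F$ on $\{\pm1\}^n$, let $\partial_iF=\frac12(F|_{\sigma_i=1}-F|_{\sigma_i=-1})$. Flipping spin $i$ changes $F$ to $F-2\sigma_i\partial_iF$. For scalar functions this gives the product rule
\begin{equation}\label{eq:product}
\partial_i(F_1F_2)=F_1\,\partial_iF_2+F_2\,\partial_iF_1-2\sigma_i\,\partial_iF_1\,\partial_iF_2 .
\end{equation}
Let $T=T(\sigma)$ be the matrix whose $i$th column is $\partial_i\xi$. Since $\tanh$ is $1$-Lipschitz, the entries of $T-I$ are bounded in absolute value by those of $|\beta||A|$. Hence
\begin{equation}\label{eq:T}
\|T\|_2\le1+|\beta|\rho .
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $\nu$ be a probability measure on $\{\pm1\}^n$ with full support. Put $\tau_i=\E_\nu[\sigma_i\mid\sigma_{-i}]$ and $w=\tau-\tanh m$, so that $w=0$ when $\nu=\Pr_p$. For every $V:\{\pm1\}^n\to\R^n$,
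\begin{equation}\label{eq:ibp}
\E_\nu\ip{\xi}{V}=\E_\nu\sum_{i=1}^n(1-\tau_i^2)\,\partial_iV_i+\E_\nu\ip{w}{V}.
\end{equation}
In particular, for every symmetric matrix $D$,
\begin{equation}\label{eq:Dxi}
\E_\nu\|D\xi\|^2\le(1+|\beta|\rho)\|D\|_F^2+\E_\nu\ip{w}{D^2\xi}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\sigma_{-i}$, the function $V_i$ is affine in $\sigma_i$ with slope $\partial_iV_i$, and $\sigma_i$ has variance $1-\tau_i^2$. Therefore $\E_\nu[(\sigma_i-\tau_i)V_i\mid\sigma_{-i}]=(1-\tau_i^2)\partial_iV_i$. Taking expectations, summing over $i$ and using $\xi=(\sigma-\tau)+w$ gives~\eqref{eq:ibp}. For $V=D^2\xi$ we have
\[
\sum_i|\partial_iV_i|=\sum_i|\ip{De_i}{DTe_i}|\le\|D\|_F\|DT\|_F\le\|T\|_2\|D\|_F^2,
\]
so~\eqref{eq:Dxi} follows from~\eqref{eq:T}.
\end{proof}

The second fact is the triangle inequality argument of~\cite[Section~3.1]{source}.

\begin{lemma}[Mean-field comparison]\label{lem:mf}
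Let $q=(u,b)$, $D=bA$ and $g=u+D\sigma$. For every $\sigma$,
\[
\|g-v_p(q)\|\le\|D\xi\|+|\beta|\rho\,\|g\| .
\]
\end{lemma}

\begin{proof}
The left side vanishes if $b=0$. Otherwise $h-\beta u/b=m-\beta g/b$, so
\[
g-v_p(q)=D\xi+bA\big(\tanh m-\tanh(m-\beta g/b)\big).
\]
The last term has norm at most $|b|\rho\,\|\beta g/b\|$.
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}

We use Section~\ref{sec:prelim} at the parameter $p^*$, so $m=m_{p^*}$ and $\xi=\xi_{p^*}$. Write $p-p^*=(u,b)$ and $\psi=\psi_{p^*}(p-p^*)$, and set
\[
D=bA,\qquad g=u+D\sigma,\qquad W=\frac\gamma2\|g\|^2-\ip{\xi}{g},\qquad \Gamma=\|g\|^2+\|D\xi\|^2+\|D\|_F^2 .
\]
Then $\|D\|_2\le2B\le K$ and $m_p=m+g$. On $[-M-B,M+B]$ we have $(\log\cosh)''=1-\tanh^2\ge\gamma$. Taylor's theorem in~\eqref{eq:phi} therefore gives the first of the pointwise inequalities
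\begin{equation}\label{eq:pointwise}
\varphi(p)-\varphi(p^*)\ge W,\qquad \psi\le2K^2\,\Gamma .
\end{equation}
The second holds because $\|v_{p^*}(p-p^*)\|\le K(\|g\|+\|D\xi\|)$ by Lemma~\ref{lem:mf}.

\paragraph{Step 1: The gradient of $W$.}
Write $W=\ip{g}{z}$ with $z=\frac\gamma2g-\xi$. We have $\partial_ig=De_i$ and $\partial_iz=Ze_i$, where $Z=\frac\gamma2D-T$. By~\eqref{eq:T}, $\|Z\|_2\le B+(1+B)=K$. The product rule~\eqref{eq:product} gives
\[
\partial_iW=(Dz)_i+(Z^\top g)_i-2\sigma_i\ip{De_i}{Ze_i}.
\]
The last term is at most $2K\|De_i\|$ in absolute value, and $\|Dz\|\le\|D\xi\|+K\|g\|$. Hence $\nabla W=(\partial_iW)_{i\le n}$ satisfies
\begin{equation}\label{eq:grad}
\|\nabla W\|\le\|D\xi\|+2K\|g\|+2K\|D\|_F\le3K\sqrt\Gamma .
\end{equation}

\paragraph{Step 2: Three integrations by parts.}
Fix $s\in[0,\lambda]$, and let $\nu_s$ be the probability measure proportional to $e^{-sW}\Pr_{p^*}$. Put
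\[
Q=\E_{\nu_s}\|g\|^2,\qquad G=\E_{\nu_s}\Gamma,\qquad \eta=3K^2\lambda=\frac{\gamma^3}{64K^2}.
\]
The conditional means under $\nu_s$ are $\tau_i=\tanh(m_i-s\,\partial_iW)$. By~\eqref{eq:grad}, the vector $w$ of Lemma~\ref{lem:ibp} satisfies $\|w\|\le3K\lambda\sqrt\Gamma$. Each of the fields $V=g$, $V=D^2\xi$ and $V=Dg$ has $\|V\|\le K\sqrt\Gamma$, so in each case $|\ip{w}{V}|\le\eta\Gamma$.

For $V=g$ we have $\partial_iV_i=D_{ii}=0$, and~\eqref{eq:ibp} gives
\begin{equation}\label{eq:one}
\E_{\nu_s}\ip{\xi}{g}\le\eta G .
\end{equation}
For $V=D^2\xi$, inequality~\eqref{eq:Dxi} gives
\begin{equation}\label{eq:two}
\E_{\nu_s}\|D\xi\|^2\le K\|D\|_F^2+\eta G .
\end{equation}
For $V=Dg$ we have $\partial_iV_i=\|De_i\|^2$. Also $1-\tau_i^2\ge1-\tanh^2m_i-2|w_i|\ge\gamma-2|w_i|$, and
\[
\sum_i|w_i|\,\|De_i\|^2\le K\|w\|\,\|D\|_F\le\eta\Gamma .
\]
So~\eqref{eq:ibp} and the Cauchy--Schwarz inequality give
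\begin{equation}\label{eq:three}
\gamma\|D\|_F^2\le\E_{\nu_s}\ip{D\xi}{g}+3\eta G\le\sqrt{QG}+3\eta G .
\end{equation}

\paragraph{Step 3: Absorbing the errors.}
Using~\eqref{eq:two}, then~\eqref{eq:three} and $Q\le\sqrt{QG}$, we get
\[
G\le Q+2K\|D\|_F^2+\eta G\le\frac{3K}{\gamma}\sqrt{QG}+\frac{7K\eta}{\gamma}\,G .
\]
Since $7K\eta/\gamma\le1/4$, this yields $Q\ge\gamma^2G/(16K^2)$, that is, $\frac\gamma2Q\ge2\eta G$. By~\eqref{eq:one} and~\eqref{eq:pointwise},
\[
-\frac{d}{ds}\log\E_{p^*}e^{-sW}=\E_{\nu_s}W\ge\frac\gamma2Q-\eta G\ge\eta G\ge\lambda\psi .
\]
Integrating over $s\in[0,\lambda]$ gives $\E_{p^*}e^{-\lambda W}\le e^{-\lambda^2\psi}$. As $\varphi(p)-\varphi(p^*)\ge W$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $R\ge\log2$ be the infimum in the statement. Choose $\epsilon$ such that $N=N(\cF,X,\epsilon)$ satisfies $\log(nN/\delta)+\epsilon n\le2R$. Set $r=\lambda^{-2}(2R+1+\log K)$, so that $1\le r\lesssim R$. Call $p\in\cP$ \emph{bad} if $\psi_{p^*}(p-p^*)>r$.

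Cover $\cP$ by at most $KnN$ cells, each the product of an $\epsilon$-ball in $\cH$ and an interval of length at most $1/n$. Each summand of~\eqref{eq:phi} is $2$-Lipschitz in its local field. Hence, for two points in the same cell and every $\sigma$,
\[
|\varphi(h,\beta)-\varphi(h',\beta')|\le2\sqrt n\,\|h-h'\|+2n|\beta-\beta'|\le4\epsilon n+2 .
\]
In each cell that contains a bad point, select one; this choice does not depend on $\sigma$. If $\hat p$ is bad, the selected point $p$ of a cell containing $\hat p$ satisfies $\varphi(p)-\varphi(p^*)\le4\epsilon n+2$. By Theorem~\ref{thm:exp}, Markov's inequality and $\lambda\le1/4$,
\[
\Pr_{p^*}[\hat p\text{ is bad}]\le KnN\,e^{\lambda(4\epsilon n+2)-\lambda^2r}\le nNe^{\epsilon n-2R}\le\delta .
\]
If $\hat p$ is not bad, Definition~\ref{def:psi} gives $d_k(\hat p-p^*)^2\le r\,\cC_k(p^*)$ for $k=1,2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

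Let $q=(u,b)$ and $v=v_p(q)$. By definition, $b^2\le\psi_p(q)/\|A\|_F^2$. Since $|\tanh|\le1$, we have $\|u\|\le\|v\|+|b|\sqrt n$. Using $\|A\|_F^2\le n$, we conclude that $\|u\|^2/n\le2\|v\|^2/n+2b^2\le2\psi_p(q)/\|A\|_F^2$. \qed

\begin{remark}\label{rem:two}
Take $n=2$, $A_{12}=A_{21}=1$, $B=1$ and $\cH=[-M,M]^2$ with $M\ge1$. At $p=((M,M),0)$, the increment $q=((-2,-2),1)$ shows that
\[
\|A\|_F^2\,\cC_1(p)\ge\frac{4}{1+(2-\tanh M)^2}.
\]
The right side exceeds $3/2$ and tends to $2$ as $M\to\infty$.
\end{remark}

\section{Lower bound}\label{sec:lower}

We first bound the total variation distance between two models in terms of $\psi$, and then apply the two-point method. We begin with a standard variance inequality.

\begin{lemma}\label{lem:poincare}
For $p=(h,\beta)$ and every $F:\{\pm1\}^n\to\R$,
\[
(1-|\beta|\rho)\,\Var_pF\le\sum_{i=1}^n\E_p\Var_p(F\mid\sigma_{-i}).
\]
\end{lemma}

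\begin{proof}
Let $E_iF=\E_p[F\mid\sigma_{-i}]$. The right side is the quadratic form of the self-adjoint operator $L=\sum_i(I-E_i)$ on $L^2(\Pr_p)$, which annihilates constants. So it suffices to show that $\kappa\ge1-|\beta|\rho$ whenever $LF=\kappa F$ and $F$ is nonconstant.

Let $a_j=\max_\sigma|\partial_jF|$, so that $a\neq0$. Flipping spin $j\ne i$ changes $\Pr_p[\sigma_i=1\mid\sigma_{-i}]$ by at most $|\beta A_{ij}|$. Hence $|\partial_jE_iF|\le a_j+|\beta A_{ij}|a_i$, while $\partial_jE_jF=0$. Applying $\partial_j$ to $(n-\kappa)F=\sum_iE_iF$ gives
\[
(n-\kappa)a_j\le(n-1)a_j+|\beta|\,(|A|a)_j .
\]
Multiplying by $a_j$ and summing over $j$, we get $(1-\kappa)\|a\|^2\le|\beta|\rho\|a\|^2$.
\end{proof}

Below, a subscript $j\in\{0,1\}$ on $\Pr$, $\E$, $\Var$ or $\psi$ refers to the parameter $p_j=(h_j,\beta_j)$.

\begin{lemma}\label{lem:tv}
If $|\beta_0|\rho\le1/2$ and $|\beta_1|\rho\le3/4$, then $\TV(\Pr_0,\Pr_1)^2\le16\,\psi_0(p_1-p_0)$.
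\end{lemma}

\begin{proof}
Write $q=p_1-p_0=(u,b)$, $D=bA$, $g=u+D\sigma$, $m=m_{p_0}$ and $\xi=\xi_{p_0}$. Let $F=\sqrt{\Pr_0/\Pr_1}$. By the Cauchy--Schwarz inequality,
\[
\TV(\Pr_0,\Pr_1)^2\le\tfrac14\,\E_1(F-1)^2\;\E_1(F+1)^2=1-(\E_1F)^2=\Var_1F .
\]
The conditional variances are $\Var_1(F\mid\sigma_{-i})=(1-\alpha_i^2)\,\Pr_0[\sigma_{-i}]/\Pr_1[\sigma_{-i}]$, where
\[
\alpha_i=\sum_{\sigma_i=\pm1}\sqrt{\Pr_0[\sigma_i\mid\sigma_{-i}]\,\Pr_1[\sigma_i\mid\sigma_{-i}]}=\frac{\cosh(m_i+g_i/2)}{\sqrt{\cosh m_i\,\cosh(m_i+g_i)}} .
\]
Since $(\log\cosh)''\le1$, we have $1-\alpha_i^2\le-2\log\alpha_i\le g_i^2/4$. Lemma~\ref{lem:poincare} at $p_1$ now gives $\Var_1F\le\E_0\|g\|^2$. By Lemma~\ref{lem:mf}, $\|g\|\le2\|v_{p_0}(q)\|+2\|D\xi\|$. By~\eqref{eq:Dxi} with $w=0$, $\E_0\|D\xi\|^2\le2\|D\|_F^2$. Thus $\E_0\|g\|^2\le8\|v_{p_0}(q)\|^2+16\|D\|_F^2\le16\,\psi_0(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
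Let $p_0\in\cP$ correspond to $(\theta_0,\beta_0)$. Write $d=d_k$ and $S=\sqrt{\cC_k(p_0)}$. If $S=0$ we take $p^*=p_0$, so assume $S>0$.

\medskip\noindent\textbf{Step 1: Two parameters that are hard to distinguish.}
Choose $\tilde p\in\cP$ with $d(\tilde p-p_0)\ge\ell S/2$, where $\ell=\max\{1,\sqrt{\psi_0(\tilde p-p_0)}\}$. Let $p_1=p_0+(\tilde p-p_0)/(200\ell)$, which lies in $\cP$ by convexity. By homogeneity and the definition of $S$,
\begin{equation}\label{eq:pair}
\sqrt{\psi_0(p_1-p_0)}\le\frac1{200},\qquad \frac{S}{400}\le d(p_1-p_0)\le S .
\end{equation}
In particular $|\beta_1|\rho\le|\beta_0|+|\beta_1-\beta_0|\,\|A\|_F\le3/4$, and Lemma~\ref{lem:tv} gives $\TV(\Pr_0,\Pr_1)\le0.02$.

For an estimator $p'$, the events $U_j=\{d(p'-p_j)<S/800\}$, $j=0,1$, are disjoint. Hence $\Pr_0[U_0]+\Pr_1[U_1]\le1.02$, and some $p^*\in\{p_0,p_1\}$ satisfies
\begin{equation}\label{eq:lecam}
\Pr_{p^*}\big[d(p'-p^*)\ge S/800\big]\ge0.49 .
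\end{equation}

\noindent\textbf{Step 2: Comparing $\cC_k(p_1)$ with $\cC_k(p_0)$.}
By~\eqref{eq:Dxi} and Markov's inequality, the event $\|A\xi_{p_j}\|\le3\|A\|_F$ has $\Pr_j$-probability at least $7/9$. As $\TV(\Pr_0,\Pr_1)\le0.02$, some configuration $\sigma$ lies in both events. Fix it, and define a norm on increments $q=(u,b)$ by
\[
|q|_\sigma^2=b^2\|A\|_F^2+\|u+bA\sigma\|^2 .
\]
For $j=0,1$ and every $q$, Lemma~\ref{lem:mf} gives $\big||q|_\sigma-\sqrt{\psi_j(q)}\big|\le3|b|\|A\|_F+\frac34|q|_\sigma$. Both $|q|_\sigma$ and $\sqrt{\psi_j(q)}$ are at least $|b|\|A\|_F$, so
\[
\sqrt{\psi_j(q)}\le5|q|_\sigma,\qquad |q|_\sigma\le16\sqrt{\psi_j(q)} .
\]
For any $p\in\cP$, the triangle inequality for $|\cdot|_\sigma$ and~\eqref{eq:pair} now give $\sqrt{\psi_0(p-p_0)}\le80\sqrt{\psi_1(p-p_1)}+1$. Therefore
\[
d(p-p_1)\le d(p-p_0)+S\le S\max\big\{1,\sqrt{\psi_0(p-p_0)}\big\}+S\le82\,S\max\big\{1,\sqrt{\psi_1(p-p_1)}\big\}.
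\]
This says that $\cC_k(p_1)\le82^2S^2$. Together with~\eqref{eq:lecam}, it proves the claim with $c=(800\cdot82)^{-2}$.
\end{proof}

\end{document}
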